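# Near-Minimax Incomplete Block Designs under Treatment Effect Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a block can hold only $t$ of $T$ treatments, the experimenter must decide which treatments to place together. With additive effects, balanced incomplete block designs are optimal, and their efficiency relative to complete blocks is Yates's factor $(1-1/t)/(1-1/T)$. When effects vary across blocks, their efficiency can be arbitrarily small. We determine what replaces this theory in the finite-population design-based framework. For the worst-estimated contrast, no design and estimator, even a sequential design with a nonlinear estimator, can asymptotically exceed efficiency $(1-\nu/t)/(1-\nu/T)$, where $\nu$ is an effective dimension of the variation between blocks. Our main result constructs, in polynomial time, designs with a prescribed number of blocks that nearly reach this bound. If $t\le T/2$ and blocking is no worse than random grouping, the gap is at most $2/t+4/\sqrt R$, where $R$ is the average replication, whatever the number of treatments or the size of the heterogeneity. With a fixed number of treatments, a small pilot removes the need to know the heterogeneity and gives valid confidence intervals.

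## 1 Introduction

A multisite trial with many arms can seldom offer every arm at every site. An incomplete block design (IBD) gives each site a subset of the treatments. Whoever plans such a trial needs to know which subsets to use, how to combine the results, and how much precision is lost relative to a complete block design (CBD).

Under the additive model the answers are classical. One uses a balanced incomplete block design (BIBD) and least squares, and the loss is given by the efficiency factor of Yates (1936). Kiefer (1975) proved the optimality of this choice by a trace argument, and Hooper (1989) studied minimaxity of randomized optimal designs. With human subjects, however, effects usually differ between sites. Koo and Pashley (2024) developed design-based inference for IBDs that allows for this. They compared design-based estimators with a least squares estimator and found that neither is uniformly better. They did not study the best attainable precision or the design that attains it.

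This paper addresses both. We give an upper bound on efficiency that covers all designs and estimators (Theorem 4.1). We show that it is nearly attained by using each subset in proportion to a determinant (Theorem 4.2). We then construct actual lists of $K$ subsets with nearly the same guarantee, where $K$ may be far smaller than the number of available subsets, and even smaller than $T$ (Theorem 4.3). This last step is the main one.

Several literatures are related. Finite-population minimax theory includes Bickel and Lehmann (1981), with recent results for experiments by Sudijono et al. (2026) and Kandiros et al. (2026). Bjermo and Miller (2026) optimize model-based IBDs numerically. Estimating means from independent samples of coordinate subsets is studied by Schaden and Ullmann (2020), Croci et al. (2023) and Cowen-Breen et al. (2026). They use generalized least squares, as we do, and obtain allocations by optimizing over a list of candidate subsets. The last of these papers also treats minimaxity.

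The expected inverse of a submatrix under determinantal sampling (Kulesza and Taskar, 2012) was computed by Rodomanov and Kropotov (2020) and Mutný et al. (2020) to analyze coordinate descent. Theorem 4.2 uses a version of their identity for contrasts. Our construction uses the barrier method of Batson et al. (2012), the interlacing families of Marcus et al. (2015, 2022), and the deletion tree of Ravichandran (2020).

General methods for rounding approximate designs are given by Allen-Zhu et al. (2021) and, through interlacing polynomials, by Lau et al. (2024). They do not yield Theorem 4.3. They work from an explicit list of candidates, need at least as many selections as parameters, and control the information matrix up to a factor. A design-based variance is the inverse information *minus* the between-block variance, so any such factor is magnified without bound as heterogeneity grows.

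## 2 Setup and design

### 2.1 Potential outcomes and estimands

We use the framework of Koo and Pashley (2024). There are $K\ge2$ blocks, and block $k$ has $n_k$ units. Unit $i$ has a fixed vector $Y_i\in\mathbb R^T$ of potential outcomes. Let $\bar Y_k$ and $S_k$ be the mean and covariance matrix (divisor $n_k-1$) of these vectors in block $k$. Define
$$
\bar Y=\frac1K\sum_k\bar Y_k,\qquad S=\frac1{K-1}\sum_k(\bar Y_k-\bar Y)(\bar Y_k-\bar Y)^\top,\qquad W=\frac1K\sum_k\frac{S_k}{n_k},
$$
and let $D$ be the diagonal part of $W$. The estimands are $\tau(g)=g^\top\bar Y$ for $g$ in the contrast space $\mathcal C=\{g:\mathbf 1^\top g=0\}$. For a set $A$ of treatments, $\mathcal C_A$ denotes the contrasts supported on $A$.

### 2.2 Incomplete block designs

Let $2\le t<T$, with $t$ dividing every $n_k$. A *plan* is a list $\omega_1,\dots,\omega_K$ of $t$-subsets of treatments, with repeats allowed. The subsets are assigned to blocks by a uniform random permutation. Each block is then completely randomized into $t$ equal arms. Let $X_j\in\mathbb R^T$ hold the observed arm means of the block that receives $\omega_j$, with zeros outside $\omega_j$.

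Our impossibility result covers more general designs. In a *sequential design*, the next block, its $t$ treatments and its division into equal arms may depend on all earlier outcomes and on external randomization. A *procedure* consists of one such design and an arbitrary estimator $\hat\tau(g)$ for each contrast.

### 2.3 Efficiency relative to complete blocks

Given positive semidefinite matrices $S_0$ and $W_0$, let $\mathcal P$ be the class of populations with
$$
g^\top Sg\le g^\top S_0g\ \text{ for all } g\in\mathcal C,\qquad W\preceq W_0 .
$$
Average treatment effects and additive block effects are unrestricted. Let $D_0$ be the diagonal part of $W_0$, and put
$$
\Gamma=S_0+tD_0-W_0 .
$$

**Assumption 1.** $D_0$ is positive definite, and $\Gamma$ is positive definite on $\mathcal C$.

The second condition follows from the first when $S_0\succeq W_0$ on contrasts. Random grouping makes $S$ and $W$ equal in expectation, so this covers any blocking that is no worse than random.

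A CBD on the same units has variance $g^\top(TD-W)g/K$. The term $g^\top Wg$ is not identifiable, and Neyman's variance estimator targets $Tg^\top Dg/K$. We therefore say that a procedure has *efficiency at least $E>0$* if, for every population in $\mathcal P$ and every $g\in\mathcal C$,
$$
K\,\mathbb E\{\hat\tau(g)-\tau(g)\}^2+g^\top W_0g\le \frac{T\,g^\top D_0g}{E}. \tag{1}
$$
With additive effects within blocks, $g^\top W_0g=0$, and $E$ bounds the ratio of the CBD variance to the mean squared error. In general it compares squared lengths of confidence intervals (Section 5). Throughout we write
$$
E=T/(t+\lambda).
$$

## 3 Estimation in IBD

For a subset $\omega$, fix $z_0\in\omega$. Let $U_\omega$ have columns $\delta_z-\delta_{z_0}$ for $z\in\omega\setminus\{z_0\}$, where $\delta_z$ is a coordinate vector. Define
$$
G_\omega=U_\omega(U_\omega^\top\Gamma U_\omega)^{-1}U_\omega^\top,\qquad J=\frac1K\sum_jG_{\omega_j}.
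$$
The plan is *connected* if $J$ has range $\mathcal C$. With $J^+$ the pseudoinverse, we use the generalized least squares estimator
$$
\hat\tau(g)=g^\top J^+\,\frac1K\sum_jG_{\omega_j}X_j. \tag{2}
$$

**Theorem 3.1.** *Under Assumption 1, for any connected plan, (2) is unbiased in every population. On $\mathcal P$,*
$$
K\operatorname{var}\hat\tau(g)\le g^\top(J^+-S_0)g,
$$
*with equality when $(S,W)=(S_0,W_0)$. Hence its efficiency is at least $T/(t+\lambda)$ if*
$$
g^\top J^+g\le g^\top(\Gamma+\lambda D_0)g\quad\text{for all }g\in\mathcal C. \tag{3}
$$

All proofs are in the Supplementary Material. A wrong choice of $\Gamma$ can cost precision but causes no bias. For a BIBD with $\Gamma=I$, (2) is the adjusted estimator of Koo and Pashley (2024).

## 4 Optimal design in IBD

### 4.1 The efficiency factor under heterogeneity

Let the columns of $Q$ be a basis of $\mathcal C$ with $Q^\top D_0Q=I$. Let $b_1\ge\dots\ge b_{T-1}$ be the eigenvalues of $Q^\top(S_0-W_0)Q$. They measure effect heterogeneity between blocks, beyond that of random grouping, in units of within-block noise. Put
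$$
\gamma_i=b_i+t>0,\qquad d(\lambda)=\sum_{i=1}^{T-1}\frac{\gamma_i}{\gamma_i+\lambda}.
$$
The function $d$ decreases from $T-1$ to $0$. Let $\bar\lambda>0$ solve $d(\bar\lambda)=t-1$, and let $\bar E=T/(t+\bar\lambda)$. Rearranging the equation gives
$$
\bar E=\frac{1-\nu/t}{1-\nu/T},\qquad \nu=1+\sum_i\frac{b_i}{b_i+T/\bar E}. \tag{4}
$$

**Theorem 4.1.** *Suppose Assumption 1 holds and $K\ge7$, and let*
$$
\rho=\big(1-\sqrt{6/K}\big)\Big(1+\frac{\sqrt T+\sqrt{2\log K}}{\sqrt{K-1}}\Big)^{-2}.
$$
*If some procedure satisfies*
$$
K\,\mathbb E\{\hat\tau(g)-\tau(g)\}^2\le\rho\,g^\top(TD_0/E-W_0)g
$$
*for all $g\in\mathcal C$ and all populations in $\mathcal P$, then $E\le\bar E$ and $K(t-1)\ge T-1$.*

*The conclusion holds with $\rho=1$, for every $K\ge2$, if the inequality is required on average over each random population whose $\mathbb ES$ and $\mathbb EW$ obey the bounds defining $\mathcal P$.*

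The factor $\rho$ tends to one whenever $K/T\to\infty$. The guarantees below also hold for the random populations in the second statement, because the variance of (2) is linear in $(S,W)$. For that larger class, the bound and the constructions can be compared at every $K$.

Formula (4) reduces to Yates's factor when $\nu=1$. The block effect uses up one of the $t$ treatments in a block, and each direction of strong effect heterogeneity uses up one more. If $t-1$ of the $b_i$ grow without bound while the others stay fixed, then $\bar E\to0$.

### 4.2 Determinantal designs

The *determinantal design* uses subset $\omega$ in proportion
$$
\pi_\omega\propto\frac{\det(U_\omega^\top\Gamma U_\omega)}{\prod_{z\in\omega}D_0(z,z)}. \tag{5}
$$
To interpret this, represent treatments as points whose squared distances are $(\delta_z-\delta_{z'})^\top\Gamma(\delta_z-\delta_{z'})$, the variances of observed within-block differences. The numerator is proportional to the squared volume of the simplex on $\omega$. Thus treatments whose relative performance is hard to predict tend to share a block.

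We evaluate proportions by putting $J=\sum_\omega\pi_\omega G_\omega$ in (3). Let $e_j$ denote the $j$th elementary symmetric polynomial, and let $\gamma_{-i}$ be $\gamma$ with its $i$th entry removed. Define
$$
v_i=\frac{e_{t-1}(\gamma_{-i})}{e_{t-2}(\gamma_{-i})},\qquad v=\max_iv_i,\qquad E_{\det}=\frac T{t+v}.
$$

**Theorem 4.2.** *Under Assumption 1, the proportions (5) satisfy (3) exactly when $\lambda\ge v$, and*
$$
(t-1)^2/t\le d(v)\le t-1 .
$$
*Both constants are sharp. The upper one is attained when all $b_i=0$. For odd $t$ and any $c>(t-1)^2/t$, there are a class $\mathcal P$ and a $\lambda$ with $d(\lambda)<c$ for which no choice of proportions satisfies (3).*

With many blocks, a target efficiency is therefore impossible if $d(\lambda)>t-1$ and attainable if $d(\lambda)\le t-2$. Up to this one unit, only the eigenvalues of the heterogeneity matter.

### 4.3 Plans with a prescribed number of blocks

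The proportions (5) involve all $\binom Tt$ subsets, which is usually far more than the number of blocks. Our main theorem removes this obstacle.

**Theorem 4.3.** *Suppose Assumption 1 holds, and let $E=T/(t+\lambda)$ with $\lambda>0$. There is a plan of $K$ subsets for which (2) has efficiency at least $E$, provided that either*

*(i)* $\displaystyle \sqrt{d(\lambda)}+\sqrt{\frac{T-1}K}\le\frac{t-1}{\sqrt t}$, *or*

*(ii)* $\displaystyle E\le\Big(1-5\sqrt{\frac{T-1}K}\Big)E_{\det}$.

*The plan can be found deterministically with a number of arithmetic operations and square roots polynomial in $K$ and $T$.*

By Theorem 4.1, it is necessary that each term on the left of (i) be at most $\sqrt{t-1}$. Part (i) says that a slightly smaller bound on their sum is sufficient. It allows $K<T$, where Fisher's inequality rules out a BIBD. Part (ii) is sharper for small $t$: a fraction $1-\varepsilon$ of $E_{\det}$ is attainable with $25T/\varepsilon^2$ blocks, however large $S_0$ is.

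**Corollary 4.1.** *Suppose Assumption 1 holds and all $b_i\ge0$. Let $R=Kt/T$.*

*(i) Some plan of $K$ subsets has efficiency at least*
$$
\bar E-\frac T{T-t}\Big(\frac1t+\frac2{\sqrt R}\Big),
$$
*whenever this number is positive.*

*(ii) If exactly $q\le t-2$ of the $b_i$ are nonzero, then*
$$
\bar E\ge E_{\det}\ge\frac{1-(q+1)/t}{1-(q+1)/T}.
$$
*Both $\bar E$ and $E_{\det}$ tend to the right side as the nonzero $b_i$ tend to infinity.*

Part (ii) gives the exact limiting minimax efficiency when heterogeneity is confined to $q$ known directions and its size is unrestricted.

## 5 Inference with unknown heterogeneity

The matrix $S$ cannot in general be separated from $W$. The design needs only $\Gamma$ on contrasts and $D$, and both can be estimated.

Draw $K_0$ pilot blocks at random, and run on them the plan that uses every $t$-subset equally often. Let $\hat\Gamma$ have zero diagonal, with $\hat\Gamma(z,z')$ equal to $-\tfrac12$ times the sample variance of $X_j(z)-X_j(z')$ over pilot blocks containing both treatments. Let $\hat D(z,z)$ be the average, over pilot blocks containing $z$, of the sample variance in arm $z$ divided by $n_k$. If $\hat\Gamma$ is not positive definite on $\mathcal C$, or the diagonal matrix $\hat D$ is singular, replace both by $I$.

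On the other $K_1=K-K_0$ blocks, use every subset once and allocate the remainder by rounding (5), computed from $\hat\Gamma$ and $\hat D$. Let $\hat\tau_0$ be (2) on the pilot with $I$ in place of $\Gamma$. Let $\hat\tau_1$ be (2) on the other blocks with $\hat\Gamma$, and let $\hat J$ be the corresponding matrix. Set
$$
\hat\tau=\frac{K_0\hat\tau_0+K_1\hat\tau_1}K,\qquad\hat\sigma^2=g^\top(\hat J^+-\hat\Gamma+t\hat D)g .
$$

**Assumption 2.** As $K\to\infty$:

(i) $T$ and $t$ are fixed, and every $n_k\ge2t$;

(ii) $\bar Y$ converges, and $(S,W)$ converges to a pair $(S_0,W_0)$ satisfying Assumption 1;

(iii) $K^{-1}\sum_kn_k^{-1}\sum_{i\text{ in block }k}\|Y_i\|^4$ is bounded;

(iv) $K_0\to\infty$ and $K_0/K\to0$.

**Theorem 5.1.** *The estimator $\hat\tau$ is unbiased. Under Assumption 2, for each $g\in\mathcal C$,*
$$
\sqrt K\{\hat\tau-\tau(g)\}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad
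\hat\sigma^2\xrightarrow{p}\sigma^2+g^\top W_0g\le\frac{Tg^\top D_0g}{E_{\det}},
$$
*where $\sigma^2=g^\top(J^+-S_0)g$ and $J$ corresponds to the proportions (5).*

The interval $\hat\tau\pm z_{\alpha/2}\hat\sigma/\sqrt K$ is thus asymptotically valid. Its excess variance is the same unidentifiable term as in a CBD, with no contribution from heterogeneity between blocks. For every contrast, its limiting length is at most $E_{\det}^{-1/2}$ times that of the CBD interval.

## 6 Illustration and comparison with the BIBD

Take $T=5$ and $t=3$, as in the simulations of Koo and Pashley (2024), whose BIBD uses all ten triples. Let effects be additive within blocks, with $W_0=\mathbf 1\mathbf 1^\top$. Let only the effect of treatment 1 vary between blocks, with $S_0=b\,\delta_1\delta_1^\top$.

Then $\gamma=(3+4b/5,3,3,3)$. It follows that $\bar\lambda$ solves $2\lambda^2+(\gamma_1-3)\lambda=6\gamma_1$ and that $v=(6\gamma_1+9)/(\gamma_1+6)$. For the BIBD, the worst unit contrast compares treatment 1 with the average of the others, and $g^\top(J^+-S_0)g=6+8b/15$. The efficiencies are as follows.

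| $b$ | 0 | 5 | 15 | 60 | $\infty$ |
|---|---|---|---|---|---|
| Upper bound $\bar E$ | 0.833 | 0.747 | 0.680 | 0.607 | 0.556 |
| Determinantal design | 0.833 | 0.722 | 0.648 | 0.586 | 0.556 |
| BIBD with estimator (2) | 0.833 | 0.577 | 0.357 | 0.132 | 0 |

Balance is optimal without heterogeneity, but it loses an unbounded factor as heterogeneity grows, even with correctly weighted estimation.

As a second example, consider a $2^4$ factorial with eight treatments per site and $W_0=\mathbf 1\mathbf 1^\top$. Suppose that the four main effects vary across sites and the interactions do not. Corollary 4.1(ii) gives $E_{\det}\ge6/11$ however strongly the main effects vary. No procedure can guarantee more over all strengths of variation.

## 7 Discussion

The cost of incomplete blocks is governed by the effective dimension of the variation between blocks, and an efficiently computable design nearly attains the smallest possible cost.

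The results have three limits. First, our criterion protects the worst contrast, and other designs may be preferable for one contrast or for an average. Second, Theorem 4.2 brackets the optimum but need not identify it for a given $\Gamma$, and the gap matters most when $t=2$. We also do not know whether the $R^{-1/2}$ term in Corollary 4.1 can be improved. Third, the design guarantees allow any $T$, whereas the pilot and confidence interval results keep $T$ fixed.

---

# Supplementary Material

Section A collects identities, Section B proves the theorems, and Section C proves two lemmas. Throughout, $m=T-1$ and $r=t-1$.

## A Useful expressions

### A.1 Variance of linear estimators

Let $a_j$ be supported on $\omega_j$, with $K^{-1}\sum_ja_j=g$. Then $K^{-1}\sum_ja_j^\top X_j$ is unbiased for $\tau(g)$.

Given the first stage, its mean is a permutation statistic with doubly centered array $K^{-1}(a_j-g)^\top(\bar Y_k-\bar Y)$. The variance of such a statistic is the sum of squared entries divided by $K-1$. In the second stage, blocks are independent, and the arm means in block $k$ have covariance $(t\operatorname{diag}S_k-S_k)/n_k$ on the assigned coordinates. Therefore
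$$
K\operatorname{var}=\frac1K\sum_j\big\{(a_j-g)^\top S(a_j-g)+a_j^\top(tD-W)a_j\big\}. \tag{S1}
$$
The second term in braces equals $\operatorname{tr}[W\{t\operatorname{diag}(a_j)^2-a_ja_j^\top\}]$. Since $a_j$ has at most $t$ nonzero entries, the matrix multiplying $W$ is positive semidefinite by Cauchy–Schwarz. Thus this term is nonnegative and increasing in $W$.

At $(S,W)=(S_0,W_0)$, expression (S1) equals $K^{-1}\sum_ja_j^\top\Gamma a_j-g^\top S_0g$.

For $a\in\mathcal C_\omega$ and any $x\in\mathbb R^T$, expanding $(a-G_\omega x)^\top\Gamma(a-G_\omega x)\ge0$ gives $a^\top\Gamma a\ge2a^\top x-x^\top G_\omega x$. Hence, if each $a_j\in\mathcal C_{\omega_j}$,
$$
\frac1K\sum_ja_j^\top\Gamma a_j\ge2g^\top x-x^\top Jx. \tag{S2}
$$
Finally, $\operatorname{tr}(\Gamma G_\omega)=r$ for every $\omega$.

### A.2 Compressions to contrast subspaces

Give $\mathcal C$ the inner product $g^\top D_0g'$, so that $Q$ provides orthonormal coordinates. For a real or complex $m\times m$ matrix $L$ in these coordinates, let $L_A$ be its compression to $\mathcal C_A$.

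In these coordinates, $\Gamma$ stands for $Q^\top\Gamma Q$ and has eigenvalues $\gamma_i$. The matrix $G_\omega$ is $\Gamma_\omega^{-1}$ extended by zero. Condition (3) reads
$$
J\succeq(\Gamma+\lambda I)^{-1}. \tag{S3}
$$

Let $|A|>t$. For $z\in A$, let $f_z\in\mathcal C_A$ represent the functional $g\mapsto D_0(z,z)^{1/2}g_z$. Then $\sum_zf_zf_z^\top=I$ on $\mathcal C_A$, and $\mathcal C_{A\setminus z}$ is the orthogonal complement of $f_z$ in $\mathcal C_A$.

Put $u(A)=\sum_{z\in A}1/D_0(z,z)$. After the change of variable $g\mapsto D_0^{1/2}g$, the vector $f_z$ is the projection of $\delta_z$ onto the hyperplane in $\mathbb R^A$ orthogonal to $D_0^{-1/2}\mathbf 1$. Hence $\|f_z\|^2=u(A\setminus z)/u(A)$.

Cramer's rule gives
$$
\|f_z\|^2\det(L_{A\setminus z}+\sigma I)=f_z^\top\operatorname{adj}(L_A+\sigma I)f_z. \tag{S4}
$$
The sum over $z$ is the derivative of $\det(L_A+\sigma I)$ in $\sigma$. Write $e_r(L)$ for $e_r$ of the eigenvalues of $L$. Comparing coefficients gives
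$$
(|A|-t)\,u(A)\,e_r(L_A)=\sum_{z\in A}u(A\setminus z)\,e_r(L_{A\setminus z}). \tag{S5}
$$
Iterating from the set $[T]$ of all treatments yields
$$
u([T])\,e_r(L)=\sum_{|\omega|=t}u(\omega)\det L_\omega. \tag{S6}
$$

## B Proofs

### B.1 Proof of Theorem 3.1

Estimator (2) has weights $a_j=G_{\omega_j}J^+g\in\mathcal C_{\omega_j}$, which average to $g$. It is therefore unbiased. Each $a_j-g$ is a contrast, so on $\mathcal P$ expression (S1) is at most its value at $(S_0,W_0)$. Since $G_\omega\Gamma G_\omega=G_\omega$, that value is $g^\top(J^+-S_0)g$. Substituting in (1) gives (3). ∎

### B.2 Proof of Theorem 4.1

Decreasing $E$ weakens the hypothesis, and $\bar E<T/t$. It is therefore enough to treat $\lambda>0$.

*The prior.* Let $\kappa=\{1+(\sqrt T+\sqrt{2\log K})/\sqrt{K-1}\}^2$. For $c>0$, draw independently
$$
\mu\sim\mathcal N(0,cI),\quad\beta_k\sim\mathcal N(0,c),\quad\xi_k\sim\mathcal N(0,S_0),\quad\zeta_i\sim\mathcal N(0,n_kW_0),
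$$
where unit $i$ is in block $k$. With $\bar\zeta_k$ the block mean, set
$$
Y_i=\kappa^{-1/2}(\mu+\beta_k\mathbf 1+\xi_k+\zeta_i-\bar\zeta_k).
$$

For a fixed matrix $B$ and a standard Gaussian matrix $\Xi$ with $T$ columns,
$$
\Pr\{\|B\Xi\|>\|B\|_F+\|B\|(\sqrt T+x)\}\le e^{-x^2/2}
$$
(Halko et al., 2011, Propositions 10.1 and 10.3). On contrasts, $\kappa S$ has the form $S_0^{1/2}\Xi^\top B^\top B\,\Xi S_0^{1/2}$, where $B$ is the centering matrix divided by $\sqrt{K-1}$. The matrix $\kappa W$ has the same form with $W_0$, where $B$ is block diagonal with centering matrices divided by $\sqrt{K(n_k-1)}$. In both cases $\|B\|_F=1$ and $\|B\|\le(K-1)^{-1/2}$. Taking $x=\sqrt{2\log K}$ shows that the population lies outside $\mathcal P$ with probability at most $2/K$.

*The posterior.* Assignment probabilities depend only on observed data, so they cancel from the posterior. We may therefore treat the realized assignment as fixed. Residuals from the arm means are independent of $\tau(g)$ and the arm means jointly. The $\zeta$-part of the arm means has covariance $tD_0-W_0$ on the assigned coordinates.

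The posterior of $\tau(g)$ is thus Gaussian, and its variance is the error of the best linear predictor from the arm means. It equals $V_c(g)/(\kappa K)$, where
$$
V_c(g)=\min_a\Big[\frac1K\sum_k\big\{(a_k-g)^\top S_0(a_k-g)+a_k^\top(tD_0-W_0)a_k+c(\mathbf 1^\top a_k)^2\big\}+Kc\|\bar a-g\|^2\Big].
$$
Here $a_k$ is supported on the subset given to block $k$, and $\bar a=K^{-1}\sum_k a_k$.

Every term is nonnegative, and Assumption 1 makes the objective coercive at $c=1$. Hence, as $c\uparrow\infty$, $V_c(g)$ increases to the minimum $V_\infty(g)$ under the constraints $\mathbf 1^\top a_k=0$ and $\bar a=g$. This limit is infinite if the constraints cannot be met. By (S2), for every $x$,
$$
V_\infty(g)\ge2g^\top x-x^\top Jx-g^\top S_0g. \tag{S7}
$$

*Restriction to $\mathcal P$.* Let $p$ be the posterior probability that the population is outside $\mathcal P$, and let $\Delta=\hat\tau(g)-\tau(g)$. Given the data and the external randomization, $\Delta$ is Gaussian. Its fourth moment is therefore at most three times its squared second moment. Cauchy–Schwarz gives
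$$
\mathbb E(\Delta^2 1_{\mathcal P}\mid\text{data})\ge(1-\sqrt{3p})_+\,\frac{V_c(g)}{\kappa K}.
$$
Give each of the finitely many plans the weight $\mathbb E\{(1-\sqrt{3p})_+1(\text{that plan occurs})\}$. These weights do not depend on $g$. By Jensen's inequality, their total is at least $1-\sqrt{6/K}$.

Let $c\to\infty$ along a sequence on which the weights converge, and normalize the limit to a distribution on plans. Since $\rho\kappa=1-\sqrt{6/K}$, the hypothesis implies that the mean of $V_\infty(g)$ under this distribution is at most $g^\top\{(t+\lambda)D_0-W_0\}g$, for every $g\in\mathcal C$.

*The trace argument.* Every plan with positive weight has $V_\infty$ finite on $\mathcal C$. Its $K$ subspaces of dimension $r$ must then span $\mathcal C$, so $Kr\ge m$.

Let $\tilde J$ be the mean of $J$ under the same distribution. By (S7),
$$
x^\top\tilde Jx\ge2g^\top x-g^\top(\Gamma+\lambda D_0)g .
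$$
Maximizing over $g\in\mathcal C$ shows that $\tilde J$ satisfies (S3). In the coordinates of A.2, we obtain
$$
r=\operatorname{tr}(\Gamma\tilde J)\ge\operatorname{tr}\{\Gamma(\Gamma+\lambda I)^{-1}\}=d(\lambda),
$$
which means $E\le\bar E$.

For random populations, use the same prior with $\kappa=1$. It obeys the moment bounds exactly, so the argument applies with $p=0$. ∎

### B.3 Proof of Theorem 4.2

We have $\det(U_\omega^\top D_0U_\omega)=u(\omega)\prod_{z\in\omega}D_0(z,z)$. In the coordinates of A.2, (5) therefore says $\pi_\omega\propto u(\omega)\det\Gamma_\omega$.

Differentiating (S6) at $L=\Gamma$ shows that $\sum_\omega\pi_\omega G_\omega$ is the gradient of $\log e_r(L)$ at $\Gamma$. In an eigenbasis of $\Gamma$, this gradient is diagonal with entries
$$
\frac{e_{r-1}(\gamma_{-i})}{e_r(\gamma)}=\frac1{\gamma_i+v_i}.
$$
Thus (S3) holds exactly when $\lambda\ge v$. Also $r=\operatorname{tr}(\Gamma J)=\sum_i\gamma_i/(\gamma_i+v_i)\ge d(v)$, with equality when the $\gamma_i$ are equal.

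For the other inequality we use a lemma. Given a vector $p$, define $\phi_j(p)$ by
$$
\prod_i(1-p_i+p_iy)=\sum_j\phi_j(p)y^j,
$$
and put $\chi=\phi_r/(\phi_{r-1}+\phi_r)$.

**Lemma B.1.** *Let $p\in(0,\infty)^\ell$ with $\ell\ge r$. Then $\phi_r(p)\le\phi_{r-1}(p)$ if either*

*(i) $\sum_ip_i\le r^2/(r+1)$, or*

*(ii) $p\ge p^0$ coordinatewise for some $p^0\in(0,1)^\ell$ with $\chi(p^0)+\sum_i(p_i-p_i^0)\le1/2$.*

For $p_i\le1$, part (i) is a form of Darroch's (1964) theorem on the mode of a sum of Bernoulli variables. Theorem 4.3 needs entries larger than one.

If $p_i=\gamma_i/(\gamma_i+s)$, then $\phi_j(p_{-i})$ is proportional to $e_j(\gamma_{-i})s^{-j}$. Hence
$$
\phi_r(p_{-i})/\phi_{r-1}(p_{-i})=v_i/s. \tag{S8}
$$
Choose $s$ with $d(s)=r^2/(r+1)$. Lemma B.1(i) gives $v\le s$, so $d(v)\ge r^2/(r+1)$.

For sharpness, work in the original coordinates with $t$ odd and $T=t+1$. Let $h$ be a contrast with entries $\pm T^{-1/2}$. Take $W_0=\mathbf 1\mathbf 1^\top$ and $S_0=b(I-hh^\top)$.

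For any connected proportions, write the weights for $g=h$ as $a_\omega=c_\omega h+a_\omega'$ with $a_\omega'\perp\{\mathbf 1,h\}$. The $c_\omega$ average to one. At the treatment $z$ omitted from $\omega$, we have $|a_\omega'(z)|=|c_\omega|/\sqrt T$. The projection of $\delta_z$ onto $\{\mathbf 1,h\}^\perp$ has squared norm $1-2/T$, so $\|a_\omega'\|^2\ge c_\omega^2/(T-2)=c_\omega^2/r$.

Now $h^\top(J^+-\Gamma)h$ is the average of $(a_\omega-h)^\top\Gamma(a_\omega-h)$, which is at least $b/r$. So (3) fails for every $\lambda<b/r$. On the other hand, $\gamma$ consists of $r$ copies of $b+t$ and one copy of $t$. Hence $d(b/r)\to r^2/(r+1)$ as $b\to\infty$. ∎

### B.4 Proof of Theorem 4.3

We use the coordinates of A.2. For $s>0$, let
$$
H=(\Gamma+sI)^{-1},\qquad\Psi(N)=\operatorname{tr}(H^2N^{-1}).
$$
We begin with $K$ fictitious blocks, each contributing information $H$. The next lemma lets us replace them by real blocks one at a time.

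**Lemma B.2.** *Let $s,\eta>0$ satisfy either*
$$
\text{(a)}\quad d(s)+\eta\le\frac{r^2}{r+1},\qquad\text{or}\qquad\text{(b)}\quad\frac v{v+s}+\eta\le\frac12 .
$$
*If $N\succ0$ and $s\Psi(N)\le\eta$, there is a $t$-subset $\omega$ such that*
$$
N'=N-H+G_\omega\succ0\quad\text{and}\quad\Psi(N')\le\Psi(N).
$$
*It can be found with a number of operations polynomial in $T$.*

Let $\alpha=\sqrt{m/K}$, and take $s=\theta\lambda$ with $0<\theta<1$. Put
$$
N_0=K\{H-(\Gamma+\lambda I)^{-1}\}\succ0 .
$$
Then
$$
s\Psi(N_0)=\frac1{K(\lambda-s)}\sum_i\frac{s(\gamma_i+\lambda)}{\gamma_i+s}\le\frac{m\lambda}{K(\lambda-s)}=\frac{\alpha^2}{1-\theta}=:\eta .
$$
If (a) or (b) holds, we can apply Lemma B.2 $K$ times, because $\Psi$ never increases. The final matrix is
$$
\sum_{j=1}^KG_{\omega_j}-K(\Gamma+\lambda I)^{-1}\succ0,
$$
so the plan is connected and satisfies (S3). It remains to choose $\theta$.

Under (i), take $\theta=\sqrt{d(\lambda)}/\{\sqrt{d(\lambda)}+\alpha\}$. Since $d(s)\le d(\lambda)/\theta$,
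$$
d(s)+\eta\le\{\sqrt{d(\lambda)}+\alpha\}^2\le r^2/(r+1),
$$
which is (a).

Under (ii), we have $\alpha<1/5$ and $\lambda\ge v/(1-5\alpha)$. Take $\theta=1-\alpha$, so that $\eta=\alpha$ and
$$
s\ge v\,\frac{1-\alpha}{1-5\alpha}\ge v\,\frac{1+2\alpha}{1-2\alpha}.
$$
Then $v/(v+s)\le1/2-\alpha$, which is (b). ∎

### B.5 Proof of Corollary 4.1

(i) Put $w=t/(t+\lambda)=tE/T$ and $h(w)=\sum_ib_i/(b_i+t/w)$. Then $d=wm+(1-w)h(w)$. The function $h$ is nondecreasing, and $h(\bar w)\le r$ at $\bar w=t\bar E/T$. For $w\le\bar w$, it follows that
$$
r-d\ge(\bar w-w)\{m-h(\bar w)\}\ge(\bar w-w)(T-t).
$$
At the stated efficiency, this gives $d\le r-1-2t/\sqrt R$.

Put $\beta=r/\sqrt t$ and $\alpha=\sqrt{m/K}\le\sqrt{t/R}$. Since $r-1\le\beta^2$, we have $0<d\le\beta^2-2\beta\alpha$. Hence $\beta>\alpha$ and $\sqrt d\le\beta-\alpha$, so Theorem 4.3(i) applies.

(ii) Theorem 4.2 gives $E_{\det}\le\bar E$. By Newton's inequalities, $e_r/e_{r-1}$ is nondecreasing in each positive argument. If $q'\le r-1$ of its $m-1$ arguments tend to infinity and the others equal $t$, its limit is
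$$
t\binom{m-1-q'}{r-q'}\Big/\binom{m-1-q'}{r-1-q'}=\frac{t(m-r)}{r-q'}.
$$
Thus $v\le t(m-r)/(r-q)$, with equality in the limit. Also $d(\lambda)\to q+(m-q)t/(t+\lambda)$, so $\bar\lambda$ has the same limit. Substituting into $T/(t+\lambda)$ proves the claim. ∎

### B.6 Proof of Theorem 5.1

Let $\tau_0$ and $\tau_1$ be the estimands on the pilot and remaining blocks, so that $K\tau(g)=K_0\tau_0+K_1\tau_1$. Given the pilot set, $\hat\tau_0$ is unbiased for $\tau_0$. Given all pilot data, $\hat\tau_1$ is unbiased for $\tau_1$. Thus $\hat\tau$ is unbiased.

The pilot versions of $S$ and $W$ have expectations $S$ and $W$. By (S1), the term $K^{-1/2}K_0(\hat\tau_0-\tau_0)$ has second moment $O(K_0/K)$ and is negligible.

The pilot blocks containing a given treatment or pair form a simple random sample of size proportional to $K_0$. Consider the sample averages of $X_j(z)-X_j(z')$, of its square, and of the within-arm variances divided by $n_k$. Each has variance $O(1/K_0)$ by Assumption 2(iii). Their expectations follow from A.1, and we obtain
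$$
\hat D\xrightarrow{p}D_0,\qquad-2\hat\Gamma(z,z')\xrightarrow{p}(\delta_z-\delta_{z'})^\top\Gamma(\delta_z-\delta_{z'}).
$$
Hence $\hat\Gamma$ converges in probability to $\Gamma$ as a quadratic form on $\mathcal C$. By continuity, the proportions, weights and $\hat J$ converge to those of (5). This gives the limit of $\hat\sigma^2$, and Theorem 4.2 gives its bound.

For normality, we use Theorem 4.1 of Koo and Pashley (2024). With equal block weights, it states that the vector of treatment means, centered and scaled by $\sqrt K$, is asymptotically normal with the limit of its exact covariance. It requires that:

- the treatments and subsets are fixed;
- inclusion proportions have limits in $(0,1)$, and pair proportions have limits in $[0,1)$;
- $\bar Y$, $S$ and $W$ converge;
- $\max_k\|\bar Y_k-\bar Y\|^2$ and the average in Assumption 2(iii) are $o(K)$.

Fix any sequence of pilot results along which $\hat\Gamma$ and $\hat D$ converge as above. By Cauchy–Schwarz and Assumption 2(iii), deleting $o(K)$ blocks leaves the limits of $\bar Y$, $S$ and $W$ unchanged. The last requirement also follows from Assumption 2(iii).

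On the remaining blocks, regard each pair $(\omega,z)$ with $z\in\omega$ as a separate treatment with outcomes $Y_i(z)$. Its inclusion proportion tends to $\pi_\omega\in(0,1)$, so the cited theorem applies. The error $\hat\tau_1-\tau_1$ is a linear combination of the centered treatment means with convergent coefficients. By (S1), its scaled variance tends to $\sigma^2$. The conditional law of $\sqrt K(\hat\tau_1-\tau_1)$ therefore tends to $\mathcal N(0,\sigma^2)$ along every such sequence. Since the pilot estimates converge in probability, the unconditional law has the same limit. ∎

## C Proofs of lemmas

### C.1 Proof of Lemma B.1

The polynomial $F(y)=\sum_j\phi_jy^j$ has a positive leading coefficient and real roots $1-1/p_i<1$.

(i) Let $\mu=r^2/(r+1)$. Call $\xi$ a *barrier* for a real-rooted polynomial $P$ if it exceeds all roots and $P'(\xi)/P(\xi)\le\mu$. Then $1$ is a barrier for $F$.

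We first prove the standard step: if $\deg P\ge2$ and $\xi$ is a barrier for $P$, then $\xi-1/\mu$ is a barrier for $P'$. Let $x_i$ be the reciprocal distances from $\xi$ to the roots of $P$. They sum to at most $\mu$, so each is less than $\mu$. Thus $\xi-1/\mu$ exceeds the roots of $P$, and hence those of $P'$.

The reciprocal distances $w_i$ from this new point satisfy $x_i=w_i/(1+w_i/\mu)$. By Cauchy–Schwarz,
$$
\Big(\sum w_i\Big)^2\le\sum x_i\cdot\sum w_i(1+w_i/\mu)\le\mu\sum w_i+\sum w_i^2 .
$$
At the new point, $P''/P'=\{(\sum w_i)^2-\sum w_i^2\}/\sum w_i\le\mu$, as required.

After $r-1$ steps, $\xi=1-(r-1)/\mu=1/r^2$ is a barrier for $F^{(r-1)}$. Since $\xi\mu=1/(r+1)<1$, all roots of $F^{(r-1)}$ are negative, so $\phi_{r-1}>0$. With $x_i$ now the reciprocal distances from $\xi$ to those roots,
$$
\frac{r\phi_r}{\phi_{r-1}}=\frac{F^{(r)}(0)}{F^{(r-1)}(0)}=\sum_i\frac{x_i}{1-\xi x_i}\le\frac\mu{1-\xi\mu}=r .
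$$

(ii) First consider points of $(0,1)^\ell$. Write $c_j=\phi_j(p_{-i})\ge0$, with $c_{-1}=0$, so that $\phi_j=(1-p_i)c_j+p_ic_{j-1}$. Differentiation gives
$$
\frac{\partial\chi}{\partial p_i}=\frac{c_{r-1}^2-c_rc_{r-2}}{\{c_{r-1}+p_ic_{r-2}+(1-p_i)c_r\}^2}\le1 .
$$
Let $p^1_i=\min(p_i,1)$. On the segment from $p^0$ to $p^1$, before its endpoint, we therefore have
$$
\chi\le\chi(p^0)+\sum_i(p_i^1-p_i^0)\le1/2 .
$$
Newton's inequalities give $\phi_j^2\ge\phi_{j-1}\phi_{j+1}$ for any real-rooted polynomial. It follows that
$$
\phi_{r-1}\ge\phi_r\ge\dots\ge\phi_\ell>0. \tag{S9}
$$
Since $\phi_\ell(p^1)=\prod_ip_i^1>0$, both (S9) and the bound on $\chi$ extend to $p^1$ by continuity.

Now raise the remaining coordinates one at a time. Raising a coordinate from $1$ to $1+\varepsilon$ replaces $\phi_j$ by
$$
\phi_j'=\phi_j+\varepsilon(\phi_j-\phi_{j+1}),
$$
where $\phi_{\ell+1}=0$. By (S9), $\phi_j\le\phi_j'\le(1+\varepsilon)\phi_j$ for $j\ge r-1$. Hence $\chi'\le(1+\varepsilon)\chi\le\chi+\varepsilon$. The hypothesis keeps this at most $1/2$, and Newton's inequalities restore (S9). After the last coordinate, (S9) holds at $p$. ∎

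### C.2 Proof of Lemma B.2

Let $\psi=\Psi(N)>0$. For a scalar $x$ and a set $A$ with $|A|\ge t$, define
$$
N_x=N+xH^2,\qquad Z=N_x-H,\qquad L=\Gamma+Z^{-1},\qquad P_A(x)=\det(Z)\,e_r(L_A).
$$
For $|\omega|=t$, the matrix determinant lemma gives
$$
P_\omega(x)=\det(\Gamma_\omega)\det(N-H+G_\omega+xH^2). \tag{S10}
$$
By (S5), each $P_A$ with $|A|>t$ is a positive combination of its *children* $P_{A\setminus z}$. Thus every $P_A$ extends to a real polynomial of degree $m$ with positive leading coefficient.

Call such a polynomial $P$ *good* if it is real-rooted, has no root in $[0,\infty)$, and satisfies $P'(0)\le\psi P(0)$. It suffices to find a good $P_\omega$ with $|\omega|=t$. Indeed, by (S10), the matrix $N'+xH^2$ is then nonsingular for all $x\ge0$. It is positive definite for large $x$, so $N'\succ0$. Moreover, $\Psi(N')=P_\omega'(0)/P_\omega(0)\le\psi$.

*Step 1: every nonzero nonnegative combination of children is real-rooted.* Fix $A$ with $|A|>t$, numbers $\alpha_z\ge0$ not all zero, and $x$ with $\operatorname{Im}x<0$. Inversion reverses the sign of a definite imaginary part, because
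$$
\operatorname{Im}(Z^{-1})=-Z^{-1}(\operatorname{Im}Z)(Z^{-1})^* .
$$
Here $\operatorname{Im}Z\prec0$, so $\operatorname{Im}L_A\succ0$. For $\operatorname{Im}\sigma\ge0$, the matrix $L_A+\sigma I$ is therefore invertible, and its inverse has negative definite imaginary part. By (S4),
$$
\sum_z\alpha_z\|f_z\|^2\det(L_{A\setminus z}+\sigma I)=\det(L_A+\sigma I)\sum_z\alpha_zf_z^\top(L_A+\sigma I)^{-1}f_z\ne0 .
$$
The left side is a polynomial in $\sigma$ of degree $|A|-2\ge r$, and all its roots lie in the open lower half-plane. By the Gauss–Lucas theorem, so do the roots of its nonconstant derivatives. Hence none of its coefficients vanishes.

Take the coefficient of $\sigma^{|A|-2-r}$ and multiply by $\det Z\ne0$. This gives $\sum_z\alpha_z\|f_z\|^2P_{A\setminus z}(x)\ne0$. A real polynomial with no roots in the open lower half-plane is real-rooted, which proves the step. In particular, $P_A$ is real-rooted.

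*Step 2: $P_{[T]}$ is good.* For $x\ge0$, let
$$
M(x)=\Gamma H+sHN_x^{-1}H,
$$
so that $I-M(x)=s(H-HN_x^{-1}H)$. Using $\Gamma+\sigma I=H^{-1}+(\sigma-s)I$, we find
$$
\begin{aligned}
\det(Z)\det(L+\sigma I)&=\det\{N_xH^{-1}+(\sigma-s)(N_x-H)\}\\
&=\frac{\det N_x}{\det H}\,\det\Big[M(x)+\frac\sigma s\{I-M(x)\}\Big].
\end{aligned}
$$
Let $p(x)$ list the eigenvalues of $M(x)$ in decreasing order. Comparing coefficients of $\sigma^{m-r}$ gives
$$
P_{[T]}(x)=\frac{s^{r-m}}{\det H}\,\det(N_x)\,\phi_r(p(x)). \tag{S11}
$$
By continuity, this also holds at the finitely many $x\ge0$ where $Z$ is singular.

Put $p_i^0=\gamma_i/(\gamma_i+s)$, and consider the convex set
$$
\mathcal R=\Big\{p:\ p\ge p^0,\ \sum_i(p_i-p_i^0)\le\eta\Big\}.
$$
On $\mathcal R$,
$$
\partial\phi_r/\partial p_i=\phi_{r-1}(p_{-i})-\phi_r(p_{-i})\ge0 .
$$
Under (a), this is Lemma B.1(i) with $\ell=m-1\ge r$. Under (b), it is Lemma B.1(ii), because (S8) gives $\chi(p^0_{-i})=v_i/(v_i+s)\le v/(v+s)$. In particular, $\phi_r\ge\phi_r(p^0)>0$ on $\mathcal R$.

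The matrix $M(x)-\Gamma H$ is positive semidefinite and decreasing in $x$, and its trace is at most $s\psi\le\eta$. By Weyl's monotonicity theorem, $p(x)$ lies in $\mathcal R$ and is coordinatewise nonincreasing. Hence $\phi_r(p(x))$ is positive and nonincreasing on $[0,\infty)$.

By (S11), $P_{[T]}$ has no root in $[0,\infty)$, and
$$
\frac{P_{[T]}'(0)}{P_{[T]}(0)}\le\frac{d}{dx}\log\det N_x\Big|_{x=0}=\psi .
$$

*Step 3: a good polynomial has a good child.* Let $P$ be real-rooted of positive degree. Then $\psi P-P'$ is real-rooted, by Rolle's theorem applied to $e^{-\psi x}P$. To the right of the roots of $P$, the ratio $P'/P$ decreases from $\infty$ to $0$. The largest root of $\psi P-P'$ is the point where this ratio equals $\psi$. So $P$ is good exactly when that root is at most zero.

We use the following result of Marcus et al. (2015, Section 4). Suppose finitely many polynomials have the same degree and positive leading coefficients, and all their convex combinations are real-rooted. Then one of them has largest root at most the largest root of their sum.

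Apply it to the polynomials $\psi P_{A\setminus z}-P_{A\setminus z}'$, multiplied by the positive weights in (S5). Step 1 verifies the hypothesis. Thus a good $P_A$ has a good child. Starting from $[T]$ and descending $T-t$ times gives a good $P_\omega$.

*Computation.* Each $P_A$ can be interpolated from $m+1$ values of $x\ge s+\operatorname{tr}\Gamma$, where $Z\succ0$. Each value needs one inverse, one determinant and one characteristic polynomial. A real-rooted $P$ with positive leading coefficient is good exactly when all its coefficients are positive and $P'(0)\le\psi P(0)$. The descent makes at most $T^2$ such tests. ∎
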